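# Nearly Tight Quantum Lower Bounds for Non-Logconcave Sampling from a Stream of Small Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-\beta f}$, where $f=\frac1N\sum_j f_j$ is smooth and dissipative and $\pi$ has Cheeger constant at least $\rho$. From a warm start, the quantum walks of Ozgul, Li, Mahdavi and Wang have cost proportional to $\rho^{-1}$ with full gradients, but to $\beta^2\rho^{-2}$ with mini-batch gradients. We prove that this loss is unavoidable for algorithms that see small random batches one at a time. For every fixed $\delta\in(0,1)$, such a quantum algorithm must draw $\tilde\Omega(\beta^2\rho^{-2+\delta})$ data points to sample from $\pi$, or to estimate its partition function, with constant accuracy. The bound requires $\beta$ and $1/\rho$ to be at least polylogarithmic, and the batch size to be at most $\beta^2/\mathrm{polylog}$. It holds in polylogarithmic dimension, with an explicit warm start, unlimited noiseless quantum memory, and polynomially many coherent queries to each batch. A known classical sampler matches it up to $\rho^{-\delta}$ and polylogarithmic factors.

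## 1 Introduction

Sampling from a Gibbs distribution is expensive when the potential averages over many data points, and also when the distribution has bottlenecks. Mini-batch gradients address the first difficulty. Quantum walks address the second: given a warm start, they replace the inverse spectral gap by its square root [11, 15]. In terms of the Cheeger constant $\rho$, this turns $\rho^{-2}$ into $\rho^{-1}$.

Ozgul, Li, Mahdavi and Wang [15] combined the two ideas by building each step of a quantum walk from a new mini-batch. Their full-gradient bounds are proportional to $\rho^{-1}$ (Theorems 5 and 6 there). Their mini-batch bound is proportional to $\beta^2\rho^{-2}$ (Theorem 7 there), because the step size must shrink until the random walk operators concentrate. We ask whether another algorithm with the same access to the data can avoid this loss, and show that it cannot.

**Problem formulation.** The target is $\pi\propto e^{-\beta f}$ on $\mathbb R^d$, with $f=\frac1N\sum_{j=1}^Nf_j$. We use the assumptions of [15] with fixed constants, and add two promises that make the problem easier.

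**Assumption 1** (Smoothness). Each $\nabla f_j$ is $3$-Lipschitz, and $\|\nabla f_j(0)\|\le1$.

**Assumption 2** (Dissipativeness). For all $x$, $\langle\nabla f(x),x\rangle\ge\frac12\|x\|^2-2$.

**Assumption 3** (Bounded noise and warm start). For all $j$ and $x$, $\|\nabla f_j(x)-\nabla f(x)\|\le2$. The algorithm knows a probability density $\mu\le9\pi$.

In particular, the algorithm can prepare and reflect about the coherent state $|\mu\rangle$ for free, and $\langle\mu|\pi\rangle\ge1/3$.

**Definition 4** (Cheeger constant). Let $A_r$ be the $r$-neighborhood of $A$. The Cheeger constant of $\pi$ is at least $\rho$ if every Borel set $A$ satisfies
$$\liminf_{r\downarrow0}\frac{\pi(A_r)-\pi(A)}r\ge\rho\min\{\pi(A),1-\pi(A)\}.$$

**Oracle model.** A *streaming algorithm* receives $T$ independent uniformly random batches $J\subseteq[N]$ of size $B$, one after another. While $J$ is loaded, it knows $J$ and makes at most $Q$ queries of the form
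$$\sum_x|x\rangle\langle x|\otimes V\big(x,(f_j(x),\nabla f_j(x))_{j\in J}\big).$$
Here $V$ is any unitary-valued function, and it may change from query to query. Thus inverses, controlled queries, function values and all number encodings are allowed. Other operations are free and noiseless, and quantum memory is kept between batches. The algorithm *draws* $BT$ data points. The mini-batch walk of [15] has this form with $B=d$ and $Q=O(1)$.

**Main contributions.** The first result is proved in Section 4.

**Theorem 5** (Sampling). *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\beta,Q\ge2$ and $\rho\in(0,1)$, put $P=(\log_2(\beta Q/\rho))^{C_\delta}$, and suppose that $\beta\ge P$ and $\rho\le1/P$. Then there is a family of instances with $d\le P$ and $N=\lceil100\beta^4\rho^{-4}\rceil$, all satisfying Assumptions 1–3 and having Cheeger constant at least $\rho$, such that the following holds.*

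*Suppose a streaming algorithm has batch size $B\le\beta^2/P$, makes at most $Q$ queries per batch, and samples within total variation distance $1/2$ of $\pi$ on every instance. Then*
$$BT\ge\beta^2\rho^{-2+\delta}/P.$$

The second result is proved in Section 5.

**Theorem 6** (Partition function). *For the same family, and with the same limits on $B$ and $Q$, the same lower bound holds for estimating $Z=\int e^{-\beta f}$ within relative error $1/4$ with probability $3/4$.*

Theorem 5 is nearly tight. Consider a potential with $L$-Lipschitz gradient, Poincaré constant $C_{\rm PI}$ and gradient noise bounded by $\sigma$. From a constant-warm start, the classical sampler of [7, Theorem 3.4 and Remark 5] reaches constant accuracy with $\tilde O(C_{\rm PI}(L\sqrt d+\sigma^2))$ stochastic gradients. For $\beta f$ we have $L=3\beta$, $\sigma=2\beta$ and, by Cheeger's inequality, $C_{\rm PI}\le4/\rho^2$.

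| Result | Access | Cost |
|---|---|---|
| Quantum MALA [15] | Full gradient and value | $\tilde O(\beta\rho^{-1})$ queries |
| Stochastic quantum ULA [15] | Streaming | $\tilde O(\beta^2\rho^{-2})$ data points |
| Classical sampler [7] | Streaming, $B=Q=1$ | $\tilde O(\beta^2\rho^{-2})$ data points |
| **Theorem 5** | Streaming, $B\le\beta^2/P$ | $\tilde\Omega(\beta^2\rho^{-2+\delta})$ data points |

*Table 1: Warm-start costs at constant accuracy, in polylogarithmic dimension and with polynomial $Q$. The first two rows are the bounds stated in [15] without the annealing factor. Our proofs use none of these upper bounds.*

**Remark 7.** Some limit on $B$ is necessary. On our instances, Hoeffding's inequality shows that one batch of size $O(\beta^2d)$ already determines $\beta f$ up to a small additive constant, with high probability. The theorems do not cover $\beta=O(1)$, algorithms that can return to earlier batches, or oracles with the data index in superposition, such as those of [16]. They also leave open the optimal dependence on dimension and accuracy.

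The proof encodes a hidden weighted graph in the potential, with most of the mass at its far end. It has three steps.

1. A hidden path of length $g$ cannot be followed in much fewer than $g^2$ batches without leaving a trace in the discarded data. A bundle of such paths therefore turns a coherent warm start into a limited number of classical starting points.
2. Behind the bundle we place a ring of $4w$ random clusters, in which forward and backward steps look alike. From classical starting points, crossing it takes about $w^2$ steps. It lowers the Cheeger constant by a factor of only $O(w)$.
3. We keep $w$ polylogarithmic, so that the explored part of the ring is a forest. We then replace its edges by smaller copies of the whole construction and iterate.

**Related work.** Lower bounds for classical stochastic-gradient samplers [6, 7, 14] are statistical: too few observations fail to identify the target. Such arguments cannot give Theorem 5, since $O(\beta^2d)$ data points identify our targets to constant accuracy. With exact oracles, Zhou and Suzuki [20] prove a classical warm-start lower bound linear in the inverse log-Sobolev constant, and Olivucci et al. [13] separate classical from quantum Gibbs sampling. Both hide mass in one of many regions.

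The closest quantum results show that faulty or noisy oracles remove Grover's speedup [17, 18]; see [2] for more general problems and [12] for a simulation with roughly quadratic overhead. Our setting differs in two ways. First, the noise stays fixed during many queries, so it can be uncomputed. Second, hiding mass in one of $K$ regions gives a Cheeger constant of about $1/K$, so search lower bounds lead only to $\rho^{-1}$.

Several ingredients are borrowed. We use the hybrid argument [5] and purified oracles [19]. Random hidden paths appear in [1], and the detection of a path in weak noise is studied in [3]. Chains of random clusters that conceal direction come from [8, 10]. Conjugation by an exponential weight is the method of Combes and Thomas [9]. To our knowledge, the path bound (Lemma 12) and its recursive use (Lemma 14) are new.

## 2 Preliminaries

**Notation.** The letter $C$ denotes absolute constants. Set $\Lambda=\lceil\log_2(\beta Q/\rho)\rceil^3$, let $w$ be the least power of two with $w\ge\Lambda^{2/\delta}$, and put
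$$h=\Big\lfloor\frac{w^2}{256\Lambda}\Big\rfloor,\quad n=2^{w^2},\quad k=w^3,\quad d=2000k,\quad q=\lceil22Q\beta^2\rceil.$$
Taking $C_\delta$ large makes $P$ exceed any fixed polynomial in $d$. Since $\beta\ge P\ge2^{C_\delta}$, it also makes $\Lambda$ exceed any fixed constant. We use both facts freely.

With the absolute constant $C_1\ge1$ of Lemma 11, let $S\ge0$ be the largest integer such that $C_1d^2(96w)^S\le1/\rho$. Put $\tau=h^S$. Since $(96w)^{2-\delta}\le h\le w^2$,
$$S\le\Lambda^{1/3},\qquad \rho^{-2+\delta}d^{-O(1)}\le\tau\le\rho^{-2},\qquad\log(5q\tau)\le C\Lambda^{1/3}.\tag{1}$$

### 2.1 The Noisy Graph Oracle

Let $G$ be an unknown subgraph of a known *host* graph. An *atom* is a pair $(v,\sigma)$, where $v$ is a host vertex and $\sigma$ is a nonempty set of host edges at $v$. It is *active* if $\sigma$ is exactly the set of edges of $G$ at $v$.

Fix $\nu\ge3$ and $B_*=\lfloor\nu^2/5\rfloor$. In each *round*, every atom emits $B_*$ fresh independent signs. Their mean is $1/\nu$ if the atom is active, and $0$ otherwise. Let $Y_v$ collect the signs at $v$. In a round, an algorithm makes at most $q$ queries $|v\rangle|a\rangle\mapsto|v\rangle|a\oplus Y_v\rangle$. A dummy address provides controlled queries.

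Under the inactive law, the likelihood ratio of an active atom has mean $1$ and second moment
$$1+\gamma:=(1+\nu^{-2})^{B_*}\le5/4.\tag{2}$$

### 2.2 Purification

For each round and host vertex, generate $Y_v$ from a uniform seed in $[0,1]$. Keep this seed in a register whose initial state is the constant function in $L^2[0,1]$. After deferring measurements, a run is unitary.

A set of vertices is *disturbed* in a round if its seeds for that round are not all in their initial state. This event is a projector that commutes with all later operations. We use two facts.

* A query acts only on the seed at the queried address. Hence at most $q$ disjoint sets are disturbed in a round.
* Suppose a round acts on all other registers as $U(Y)$, controlled on the signs $Y$ of a given set. Projecting onto that set being undisturbed leaves the operator $\mathbb E_YU(Y)$.

### 2.3 Other Technical Lemmas

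**Lemma 8** (Hybrid argument [5]). *Suppose two runs differ only in their query unitaries, and the $i$th query unitaries agree on the kernel of a projector $\Delta_i$. If $\psi_i$ is the state of the second run before query $i$, the final states are at distance at most $2\sum_i\|\Delta_i\psi_i\|$.*

**Lemma 9** (Consequence of [4]). *If a probability density $p$ is a standard Gaussian density, with any center, times a logconcave function, then $\int|u-\int up|\,p\le C\int\|\nabla u\|\,p$ for every Lipschitz function $u$.*

## 3 Hidden Graphs for Non-Logconcave Distributions

### 3.1 Cables

A *gate of length $g$* is a path with $g+1$ edges. Its first edge is its *stem*, and its last vertex is its *terminal*. A *cable of order $0$ and weight $a$* is a gate of length $4k$ whose edges have weight $a$.

For $s\ge1$, put $g_s=4kw^s$. A *cable of order $s$ and weight $a$* has the following parts. Each gate or smaller cable is attached by the first vertex of its stem.

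* A stem of weight $a$ leads to the root of the *input tree*, a complete binary tree with $wn$ leaves. The *output tree* is a separate tree of the same shape, and its root is the terminal of the cable. Tree edges at depth $i$ have weight $a2^{-i}$.
* Each leaf of either tree carries a gate of length $g_s$ and edge weight $a/(wn)$.
* There are $4wn$ *units*. A unit is a root vertex carrying one such gate and four cables of order $s-1$ and weight $a/n$. These four cables are its *ports*.

These parts form a known rooted forest. They are joined by a hidden *wiring*, whose choices are uniform and independent.

Distribute the units among the levels $1,\dots,4w$, taken modulo $4w$, with $n$ units per level. In each unit declare two ports *up* and two *down*. Match the up ports of each level with the down ports of the next level.

The *input zone* consists of levels $1,\dots,w$, and the *output zone* of levels $2w+1,\dots,3w$. Match the gates of the input tree with the gates of the units in the input zone. Do the same for the output tree and the output zone. The other unit gates stay unmatched.

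The terminals of each matched pair are joined by a *link*, a path with $4k+2$ edges. Its edges have weight $a/n$ for ports and $a/(wn)$ for gates.

Let $H$ be a cable of order $S$ and weight $1$, with all nested wirings independent. The number $M_s$ of forest vertices in a cable of order $s$ satisfies $M_s\le16wnM_{s-1}+Cwng_s$. By (1), $M:=M_S\le e^{k/100}$. We give these vertices distinct $k$-bit *names*.

### 3.2 Passwords and the Host Graph

Every forest vertex receives a $k$-bit *password*. A root receives a uniform one. A child takes its parent's password, deletes the first bit, and appends a fresh uniform bit. As the only exception, both vertices of the stem of $H$ have password $0^k$.

The host contains all pairs (name, $k$-bit string). Two pairs are adjacent if their names are parent and child and their strings obey this shift rule.

For each cable of positive order, the host also contains two *networks*, one for gate links and one for port links. A network has layers $0,\dots,4k$, each a copy of $\{0,1\}^{4k}$, with shift edges between consecutive layers. Each pair $\alpha\in\{0,1\}^{2k}$ naming a terminal served by the network is adjacent to $\alpha\alpha$ in the first and last layers. The link between terminals $\alpha$ and $\alpha'$, ordered by name, follows the length-$4k$ windows of $\alpha\alpha\alpha'\alpha'$.

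Finally, attach a pendant edge to each pair that names the terminal of $H$. Let $y^*$ be that terminal's password, and let $H^+$ be $H$ together with the pendant edge at $y^*$.

Every host vertex has a publicly computable *key*. A pair is its own key, and a pendant leaf has the key of its neighbor. In a layer $i\le2k$, the key is the substring where a link carries the second copy of $\alpha$. In later layers it is the substring where a link carries the first copy of $\alpha'$. Thus:

> Every vertex on a link has as its key the name and correct password of one of that link's terminals.

In particular, different links are disjoint, so $H$ and $H^+$ are subgraphs of the host. The host is triangle-free, has maximum degree at most $10$, and has at most $2^{5k}$ vertices. The weight $a_e\le1$ that a non-pendant host edge would have in $H$ is known.

The *region* of a gate or cable consists of the host vertices over its names, except the first stem vertex, together with all networks inside it. Its *inner data* are its wirings, including nested ones, and all its random password bits beyond the stem.

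### 3.3 From Graphs to Potentials

The next two lemmas are proved in Appendix A.

**Lemma 10.** *For every wiring, there is a random walk from the first vertex of $H$ to its terminal, of length at most $\ell=5k(24w)^S$, whose expected number $t_e$ of traversals of each edge $e$ of $H$ satisfies $2^{-S}a_e\le t_e\le2^Sa_e$.*

Put
$$f_0(x)=\tfrac12(\|x\|-1)_+^2+\frac{625d}{2\beta}\|x\|^2,\qquad\mu\propto e^{-\beta f_0},\qquad Z_0=\int e^{-625d\|x\|^2/2}\,dx.$$

**Lemma 11.** *There are a number $K=d^{O(1)}$, functions $\Phi_{v,\sigma}\in C^2(\mathbb R^d)$ indexed by atoms, and disjoint sets $\Omega_y$ indexed by passwords, all independent of the hidden data, with the following properties.*

*(a) Near any point, $\Phi_{v,\sigma}$ vanishes for all but at most $11$ vertices $v$. Also $\sum_{v,\sigma}(|\Phi_{v,\sigma}|+\|\nabla\Phi_{v,\sigma}\|+\|\nabla^2\Phi_{v,\sigma}\|)\le K$ everywhere.*

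*For $G\in\{H,H^+\}$, let $f_G=f_0-\beta^{-1}\sum_{(v,\sigma)\text{ active}}\Phi_{v,\sigma}$. Suppose that $\beta\|f-f_G\|_\infty\le0.01$ and $\pi\propto e^{-\beta f}$. Then:*

*(b) We have $\mu\le9\pi$, and the Cheeger constant of $\pi$ is at least $1/(C_1d^2(96w)^S)$, where $C_1$ is absolute.*

*(c) If $G=H$, then $Z\le2.03Z_0$. If $G=H^+$, then $Z\ge3.7Z_0$ and $\pi(\Omega_{y^*})\ge0.58$.*

## 4 Quantum Lower Bound for Sampling

### 4.1 Gates and Rings

Consider a gate of length $g$ with fixed stem passwords. Let $z\in\{0,1\}^g$ be its uniform inner bits. Its terminal password $y(z)$ consists of the last $k$ of them. Let $Y$ be the signs emitted in its region in one round, with no link at the terminal.

The first lemma says that the gate cannot be crossed quickly while it stays undisturbed. It places no limit on the number of queries.

**Lemma 12.** *Let $g$ be even, $4k\le g\le e^{k/100}$ and $1\le t\le(g/k)^2$. Let $U_1(Y),\dots,U_t(Y)$ be unitary-valued functions, $\psi$ a vector, and $F_y$ mutually orthogonal projectors, none depending on $z$. Put $K_i(z)=\mathbb E[U_i(Y)\mid z]$. Then*
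$$\mathbb E_{z,Y}\big\|F_{y(z)}U_t(Y)K_{t-1}(z)\cdots K_1(z)\psi\big\|^2\le e^{-k/25}\|\psi\|^2.$$

The second lemma is classical. Fix any set of cables of the same positive order, and consider only their outermost wirings. An *explorer* initially has access to the gates of their input trees. When it *opens* an accessible gate or port, it learns the name of the matched terminal, or that there is none. It also gains access to the unit or tree at the other end. A *sweep* simultaneously opens all currently accessible ports.

**Lemma 13.** *A randomized explorer that opens at most $q\tau$ gates and makes at most $h$ sweeps reaches an output tree with probability at most $e^{-\Lambda}/2$.*

Both proofs are in Appendix B.

### 4.2 The Time Needed to Cross a Cable

**Lemma 14.** *Let $\mathcal C$ be any set of cables of order $s\le S$ in $H$, with fixed stem passwords. Let $G$ be their union, without links at their terminals. Consider an algorithm for the noisy oracle of $G$ that runs for at most $h^s$ rounds, and whose initial state and operations do not depend on the inner data of $\mathcal C$. It outputs the name and password of the terminal of some cable in $\mathcal C$ with probability at most*
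$$\epsilon_s=(5q\tau)^{2s}e^{-\Lambda}.$$

*Proof.* Note that $2^{-k}$ and $Me^{-k/25}$ are both at most $e^{-\Lambda}/2$. For $s=0$, apply Lemma 12 with $t=1$ to each cable, treating the rest of the oracle as part of the unitary. A union bound finishes this case.

Let $s\ge1$. Below, gates, ports and units are those in the outermost layer of the cables in $\mathcal C$.

**The lazy run.** We compare the real run with a run whose oracle describes a growing subgraph of $G$. Initially only the stems, the input trees and their gates are *present*. Opening a gate or port adds its link, if it has one, and the whole unit or output tree at the other end, with the attached gates and ports. The gate or port at the other end then counts as opened too.

Divide the rounds into $h$ epochs of $h^{s-1}$ rounds, and use two rules.

1. After each round, open every gate that was present in that round and whose region was disturbed in it.
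2. After the last round of an epoch, also make a sweep.

The *record* lists the gates disturbed in each past round. For fixed hidden data, the record determines the present graph. The lazy query is therefore a unitary controlled on past seeds. By construction:

$(*)$ The component of the lazy state with a given record depends on the hidden data only through the graphs that were present during the rounds run so far.

**The lazy run rarely succeeds.** Fix all hidden data except the outermost wirings. By $(*)$, the conditional law of the next entry of the record depends only on the earlier entries and on the links revealed so far. At most $q$ gates are disturbed per round. The record thus defines an explorer, and Lemma 13 shows that an output tree becomes present with probability at most $e^{-\Lambda}/2$.

Otherwise the state does not depend on the terminal passwords of $\mathcal C$, and a guess is right with probability at most $2^{-k}$. So the lazy run succeeds with probability at most $e^{-\Lambda}$.

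**The two runs are close.** Fix a query, in round $t$, and measure the record and the address just before it in the lazy run. The two oracles differ only at vertices incident to absent edges of $G$. The key of such a vertex is a name with its correct password, and the name is of one of three kinds.

*(i) A name in an absent unit, or in an absent output tree or its gates.* Its password is uniform. By $(*)$, it is independent of the corresponding state component. This case has probability at most $2^{-k}$.

*(ii) The terminal of a present, unopened gate.* Fix this gate and all hidden data except its inner bits $z$. Split the state according to the round $t_0<t$ after which the gate became present. The resulting components at time $t_0$ do not depend on $z$, and their squared norms sum to at most $1$.

From time $t_0$ on, modify the rules so that this gate is never opened from either side. This does not change the components in which it is unopened. Each later round is now a unitary $U_i(Y)$ on the remaining registers, where $Y$ denotes the gate's signs, and it has no other dependence on $z$.

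An unopened gate was undisturbed in rounds $t_0+1,\dots,t-1$. Projecting onto this event replaces the corresponding unitaries by $K_i(z)$. Since $h^s\le(g_s/k)^2$ and $g_s\le M$, Lemma 12 applies. Summing over $t_0$ and over gates bounds this case by $Me^{-k/25}$.

*(iii) The terminal of a present, unopened port.* Condition on the outermost wirings and on the record at the start of the current epoch. Let $\mathcal C'$ be the set of all ports, present or not, that are unopened at that moment. Condition also on all hidden data except the inner data of $\mathcal C'$.

By rule 2, no port in $\mathcal C'$ was present during an earlier round. By $(*)$, their inner data still have their original law, and the state does not depend on them. No port is opened during an epoch.

The lazy run in this epoch can therefore be simulated with the oracle of $\mathcal C'$. The simulator forwards queries in the regions of currently present members of $\mathcal C'$. It holds all other seeds itself, including those that define the record. It stops at the chosen query and outputs the key of the address. This takes at most $h^{s-1}$ rounds, so by induction this case has probability at most $\epsilon_{s-1}$.

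The three cases together have probability at most $e^{-\Lambda}+\epsilon_{s-1}\le2\epsilon_{s-1}$. Apply Lemma 8, and then Minkowski's inequality over the hidden data. The square root of the real success probability is at most
$$e^{-\Lambda/2}+2q\tau\sqrt{2\epsilon_{s-1}}\le5q\tau\sqrt{\epsilon_{s-1}}=\sqrt{\epsilon_s}.\qquad\square$$

The oracles of $H$ and $H^+$ differ only at vertices whose key contains $y^*$. Consider a $\tau$-round algorithm run on $H$. By Lemma 14, each query has expected squared amplitude at most $\epsilon_S$ on these vertices. By (1),
$$(5q\tau)^2\epsilon_S\le\exp(C\Lambda^{2/3}-\Lambda)\le10^{-4}.$$
Lemma 8 now gives, for the final states $\psi_H$ and $\psi_{H^+}$,
$$\big(\mathbb E\|\psi_{H^+}-\psi_H\|^2\big)^{1/2}\le0.01,\qquad\Pr_{H^+}[\text{output}=y^*]\le(1+2q\tau)^2\epsilon_S\le10^{-4}.\tag{3}$$

### 4.3 Finite Sums and Mini-Batches

Set $\nu=\beta/K$. Given $G\in\{H,H^+\}$, draw independent signs $Y^{(j)}_{v,\sigma}$ for $j\in[N]$, with mean $1/\nu$ on active atoms and $0$ on the others. Define
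$$f_j=f_0-\frac1K\sum_{v,\sigma}Y^{(j)}_{v,\sigma}\Phi_{v,\sigma}.$$
Call the outcome *good* if, for every atom, the average of its $N$ signs is within $1/(100\beta)$ of its mean. There are at most $2^{5k+10}$ atoms, so Hoeffding's inequality shows that the outcome is good with probability at least $0.99$. Our family consists of all good outcomes, for all hidden data and both choices of $G$.

By Lemma 11(a), the gradient and Hessian of $f_j-f_0$ have norm at most $1$. Since $\beta\ge625d$, the map $\nabla f_0$ is $2$-Lipschitz. Moreover,
$$\langle\nabla f_j(x),x\rangle\ge\|x\|^2-2\|x\|\ge\tfrac12\|x\|^2-2.$$
A good outcome satisfies $\beta\|f-f_G\|_\infty\le0.01$. Together with Lemma 11(b), this gives Assumptions 1–3 and Cheeger constant at least $\rho$.

**Lemma 15.** *Consider a streaming algorithm with at most $Q$ queries per batch, $B\le B_*$ and $BT\le\tau B_*/2$. There is a $\tau$-round algorithm for the noisy graph oracle whose output law, for each $G$, is within total variation distance $0.01$ of the streaming algorithm's output law on the random finite sum built from $G$.*

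*Proof.* We have $BT\le\beta^2\rho^{-2}$, so some index is drawn twice with probability at most $(BT)^2/N\le0.01$. Condition on any index sequence without repeats. The signs of the data points drawn are then independent, as in the graph oracle.

One round supplies $\lfloor B_*/B\rfloor\ge B_*/(2B)$ batches, so $\tau$ rounds suffice. By Lemma 11(a), a query at $x$ depends only on the signs at $11$ host vertices determined by $x$. Computing and uncomputing them takes $22$ graph queries. Each round therefore uses at most $22QB_*\le q$ queries. $\square$

*Proof of Theorem 5.* We have $B_*\ge\beta^2/(10K^2)$. By (1) and the choice of $C_\delta$,
$$B\le\beta^2/P\le B_*,\qquad\beta^2\rho^{-2+\delta}/P\le\tau B_*/2.$$
So Lemma 15 applies to any algorithm that violates the claimed bound.

On a good instance built from $H^+$, a correct sampler outputs a point of $\Omega_{y^*}$ with probability at least $0.58-0.5=0.08$. Such a point determines $y^*$. We obtain a $\tau$-round algorithm that finds $y^*$ with probability at least $0.99\cdot0.08-0.01>0.06$. This contradicts (3). $\square$

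## 5 Partition Function Estimation

*Proof of Theorem 6.* Since $\frac54\cdot2.03<2.6<\frac34\cdot3.7$, Lemma 11(c) shows that comparing an accurate estimate with $2.6Z_0$ decides whether $G=H$ or $G=H^+$.

If the claimed bound fails, Lemma 15 gives a $\tau$-round algorithm that is right in either case with probability at least $0.99\cdot0.75-0.01>0.73$. Its acceptance probabilities on $H$ and $H^+$ differ by more than $0.46$. By (3), they differ by at most $0.01$, a contradiction. $\square$

## A Proofs of technical lemmas for the hidden graphs

*Proof of Lemma 10.* We build a walk for a cable of order $s$ and weight $1$ by induction. For $s=0$, follow the path. For $s\ge1$:

1. Cross the stem, descend to a uniform input leaf, and follow its gate, link and matched gate to a unit.
2. Move up $6w$ levels. Each move uses a uniform up port, its link and the matched down port. Cross the two ports by independent walks of order $s-1$, the second one reversed.
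3. At a uniformly chosen one of the first $4w$ units, make a detour to the end of its gate and back.
4. The last unit is in the output zone. Follow its gate to the output tree, and climb to the root.

Given the starting level, each unit visited is uniform within its level. For the stem, tree edges, tree gates and gate links, the expected number of traversals equals the weight. For a unit gate it is $1/(2wn)$, plus $1/(wn)$ if the unit lies in a zone. Each pair of consecutive levels is crossed once or twice, so a port or port link is used between $1/(2n)$ and $1/n$ times in expectation. All ratios to the weights lie in $[1/2,2]$, and the bounds on $t_e$ follow by induction.

The maximal lengths satisfy $\ell_0=4k+1$ and
$$\ell_s\le12w\ell_{s-1}+1+2\log_2(wn)+6(g_s+1)+(6w+2)(4k+2)\le12w\ell_{s-1}+60kw^s.$$
Hence $\ell_s\le5k(24w)^s$. $\square$

*Proof of Lemma 11.* We work in coordinates dilated by $R=25\sqrt d$.

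**Geometry.** Choose unit vectors $\omega_v$, one per host vertex, with pairwise inner products at most $0.1$ in absolute value. Normalized random sign vectors work with positive probability, because $2^{10k}e^{-d/200}<1$. Place $v$ at $10\sqrt d(\omega_v-\omega_o)$, where $o$ is the first vertex of $H$, and draw edges as segments.

A convex combination of two of the $\omega_v$ has squared norm at least $0.45$. Combinations of disjoint pairs have inner product at most $0.1$. Thus non-adjacent edges are at distance at least $10\sqrt{0.7d}>8\sqrt d$.

Let $\phi$ be the standard Gaussian density. Put
$$\zeta(x)=\big(1-(\|x\|/\sqrt d-2)_+^3\big)_+,\qquad b=R^2+2,\qquad\varphi=\phi\,\zeta^b.$$
The function $\zeta^b$ is $C^2$ and logconcave. The bump $\varphi$ is supported in the ball of radius $3\sqrt d$. By Markov's inequality its mass lies in $[3/4,1]$.

For a host edge $e$, let $\varphi_e$ be the average of the translates of $\varphi$ to $d+1$ equally spaced points of $e$, including both ends. All these supports lie in the ball of radius $R$. Non-adjacent edges have disjoint supports. Since the host is triangle-free, the edges whose supports contain a given point share a vertex.

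**The functions $\Phi$.** Let $\alpha_e=4$ for pendant edges, and $\alpha_e=a_e/(2^S\ell)$ for the others. Put $r_e=\alpha_e\varphi_e/\phi$ and define
$$\Phi_{v,\sigma}(x/R)=\log\Big(1+\sum_{e\in\sigma}r_e(x)\Big)-\frac12\sum_{e\in\sigma}\log(1+r_e(x)).$$
At any point, the edges with $r_e\ne0$ form a star. Summing over its center and its leaves shows that the active atoms contribute exactly $\log(1+\sum_{e\in G}r_e)$. Therefore $e^{-\beta f_G(x/R)}$ is a fixed multiple of
$$p=\varphi_0+\sum_{e\in G}\alpha_e\varphi_e,\qquad\varphi_0(x)=\phi(x)e^{-\beta(\|x\|/R-1)_+^2/2},$$
and $\int e^{-\beta f_G}=Z_0\int p$.

**Part (a).** A star has at most $11$ vertices. Each $r_e$ is a sum of $d+1$ terms $r=\lambda\,\zeta(\cdot-c)^b$, where
$$\lambda(x)=\frac{\alpha_e}{d+1}e^{\langle c,x\rangle-\|c\|^2/2}\le e^b$$
on the support. The first two derivatives of $r$ are bounded by
$$d^{O(1)}\lambda\zeta^{b-2}=d^{O(1)}\lambda^{2/b}r^{1-2/b}\le d^{O(1)}(1+r).$$
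It follows that each logarithm above, and its first two derivatives, are bounded by $d^{O(1)}$. Only $O(1)$ atoms contribute at a point, which proves (a).

**Masses.** By Lemma 10, every $e\in H$ satisfies
$$\alpha_e\le t_e/\ell,\qquad t_e\le4^S\ell\,\alpha_e.\tag{4}$$
So the edges of $H$ have total mass at most $1$. The mass of $\varphi_0$ lies in $[3/4,1]$, and that of the pendant edge in $[3,4]$.

Let $\Omega_y$ be the rescaled support of the pendant edge at $y$. For $f=f_G$ we get $\mu\le8\pi$, and $Z\le2Z_0$ when $G=H$. When $G=H^+$ we get $Z\ge3.75Z_0$ and $\pi(\Omega_{y^*})\ge3/5$. Allowing a factor $e^{\pm0.01}$ in the unnormalized density gives (c) and $\mu\le9\pi$.

**Isoperimetry.** Let $u$ be Lipschitz, and let $\bar u$ be its mean under the normalization of $\varphi_0$. Write $\mathcal E_e=\int\|\nabla u\|\varphi_e$ and $\mathcal E_0=\int\|\nabla u\|\varphi_0$.

Consecutive bump centers are at distance at most $20/\sqrt d\le0.1$. The pointwise minimum of two consecutive bumps thus has mass at least $1-0.05-2\cdot\frac14=0.45$. The same holds for $\varphi_0$ and the bump at $o$. For any such pair $p_1,p_2$, integrate the triangle inequality against $\min(p_1,p_2)$ and use Lemma 9. This shows that the two means of $u$ differ by at most $C\int\|\nabla u\|(p_1+p_2)$.

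Consequently, if $e$ lies on a walk $\mathcal W$ starting at $o$, then
$$\int|u-\bar u|\varphi_e\le\Xi(\mathcal W):=C\mathcal E_0+Cd\sum_{e'\in\mathcal W}\mathcal E_{e'}.$$
Take the walk of Lemma 10, extended by the pendant edge if $G=H^+$. Its part in $H$ has at most $\ell$ edges, so the first inequality in (4) gives $\sum_{e\in H}\alpha_e\int|u-\bar u|\varphi_e\le\mathbb E\,\Xi$. The pendant edge contributes at most $4\,\mathbb E\,\Xi$. By the second inequality in (4),
$$\int|u-\bar u|\,p\le C\mathcal E_0+5\,\mathbb E\,\Xi\le Cd\,4^S\ell\int\|\nabla u\|\,p.$$
Perturbing the density by $e^{\pm0.01}$ changes only $C$, and undoing the dilation improves the constant. Finally take $u=(1-\operatorname{dist}(\cdot,A)/r)_+$ and let $r\downarrow0$. Since $4^S\ell=5k(96w)^S$, this proves (b). $\square$

## B Proofs of technical lemmas for the lower bound

*Proof of Lemma 12.* Assume $\|\psi\|=1$. Number the vertices of the gate $-1,0,\dots,g$. For $0\le i\le g$, the active atom over vertex $i$ determines, and is determined by, the restriction of $z$ to the window
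$$I_i=[i-k,i+1]\cap[1,g].$$
Work in $L^2$ of the joint law of $(z,Y)$. Define
$$\Pi=\mathbb E[\,\cdot\mid z],\qquad\Pi_j=\mathbb E[\,\cdot\mid z_1,\dots,z_j,Y],\qquad X=\sum_{j=0}^{g-1}(I-\Pi_j).$$
The spectral projector of $X$ onto $[0,j]$ is $\Pi_j$. These operators also act on vector-valued functions. Each $U_i(Y)$ commutes with every $\Pi_j$, and hence with $X$. The vector in the lemma, before $F_{y(z)}$ is applied, is
$$\Psi=U_t\,\Pi U_{t-1}\cdots\Pi U_1\psi.$$

**Step 1: one round reveals little about distant bits.** Let $\chi_A(z)=(-1)^{\sum_{i\in A}z_i}$ for nonempty $A\subseteq[g]$, and let $m=\max A$. We claim that for $0\le j<m$,
$$\|\Pi_j\chi_A\|^2\le2(0.8)^{m-j}+e^{-k/5}.\tag{5}$$

Fix $z_1,\dots,z_j$. The signs over vertices $i<j$ are then independent of everything else and can be dropped. Let $\mathbb E_0$ denote expectation when all remaining atoms are inactive, and let $\mathcal L(z,Y)$ be the likelihood ratio. Put $D=\mathbb E_z[\chi_A\mathcal L]$, averaging over the remaining bits. Since $|D|\le\mathbb E_z\mathcal L$, the conditional value of the left side of (5) is
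$$\mathbb E_0\big[D^2/\mathbb E_z\mathcal L\big]\le\mathbb E_0|D|\le(\mathbb E_0D^2)^{1/2}.$$
By (2),
$$\mathbb E_0[\mathcal L(z,Y)\mathcal L(z',Y)]=\prod_{i=j}^g\big(1+\gamma\,\mathbf 1[z=z'\text{ on }I_i]\big).$$
For $\mathcal R\subseteq\{j,\dots,g\}$, let $I_{\mathcal R}=(j,g]\cap\bigcup_{i\in\mathcal R}I_i$. Expanding the product and averaging over $z,z'$ gives
$$\mathbb E_0D^2=\sum_{\mathcal R:\ I_{\mathcal R}\supseteq A\cap(j,g]}\gamma^{|\mathcal R|}\,2^{-|I_{\mathcal R}|}.$$

Split $I_{\mathcal R}$ into maximal intervals. An interval of length $r$ contains at most $r+1$ of the truncated windows. All the ways of covering it therefore contribute a factor of at most $(1+\gamma)^{r+1}2^{-r}\le\frac54(\frac58)^r$.

If the only interval starts at $j+1$, its length is at least $m-j$. These terms sum to at most $4(5/8)^{m-j}$. Any interval that starts later contains a window of length greater than $k$, so the factors of all such intervals sum to at most $\eta=3g(5/8)^k$. Terms containing at least one such interval sum to at most $(1+\frac{25}{12})(e^\eta-1)\le7\eta$. Since $\sqrt{5/8}<0.8$ and $\sqrt{7\eta}\le e^{-k/5}$, claim (5) follows.

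**Step 2: projection changes the exponential weight only to second order.** Let $\theta=k/(20g)\le1/80$ and $\kappa=\|e^{\theta X}\Pi e^{-\theta X}\|$.

For $u\in\{0,1\}^g$, replace $z$ by $z\oplus u$ and permute the atoms over each vertex $i$ by the corresponding translation of $I_i$. Atoms that are never active stay fixed. This preserves the joint law, commutes with every $\Pi_j$, and multiplies $\chi_A$ by $\chi_A(u)$. Hence the vectors $e^{\pm\theta X}\chi_A$ belonging to different sets $A$ are orthogonal. Since $\Pi=\sum_A|\chi_A\rangle\langle\chi_A|$,
$$\kappa=\max_A\|e^{\theta X}\chi_A\|\,\|e^{-\theta X}\chi_A\|.$$

The empty set gives $1$. For nonempty $A$, let $\xi,\xi'$ be independent copies of $m-X$ measured in the state $\chi_A$. They lie in $[0,g]$, and (5) gives $\Pr[\xi\ge i]\le2(0.8)^i+e^{-k/5}$. The square of the product above equals
$$\mathbb E\cosh\big(2\theta(\xi-\xi')\big)\le1+2\,\mathbb E[\cosh(2\theta\xi)-1]\le1+C\theta^2+2ge^{-k/10}.$$
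We have $t\theta^2\le1$ and $tge^{-k/10}\le g^3e^{-k/10}\le1$, so $\kappa^t\le C$. As $X\psi=0$ and each $U_i$ commutes with $X$, it follows that $\|e^{\theta X}\Psi\|\le C$. Therefore
$$\|(I-\Pi_{g/2})\Psi\|\le Ce^{-k/40}.\tag{6}$$

**Step 3: the remaining part cannot guess the password.** Let $p_y=\Pr[y(z)=y\mid z_1,\dots,z_{g/2},Y]$. The function $\Pi_{g/2}\Psi$ depends only on these conditioning variables, and has norm at most $1$ pointwise. Thus
$$\mathbb E\|F_{y(z)}\Pi_{g/2}\Psi\|^2\le\mathbb E\max_yp_y\le\Big(\mathbb E\sum_yp_y^2\Big)^{1/2}.$$
By Parseval's identity, (5) and $g/2-k\ge k$,
$$\mathbb E\sum_yp_y^2=2^{-k}\sum_{A\subseteq(g-k,g]}\|\Pi_{g/2}\chi_A\|^2\le4e^{-k/5}.$$
Combining this with (6) bounds the quantity in the lemma by $Ce^{-k/20}\le e^{-k/25}$. $\square$

*Proof of Lemma 13.* **Removing cycles.** Generate the wiring as it is explored. The names of units and the numbering of their ports are independent uniform permutations. When an input gate or a port is opened for the first time, draw its partner uniformly among all $wn$ or $2n$ candidates, and redraw if that candidate is already matched.

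Opening a gate adds at most one unit. A sweep makes at most four draws per accessible unit. So the number of accessible units and the number of first draws are each at most $D=q\tau5^h$. A first draw lands in an accessible unit with probability at most $D/n$. Except with probability $D^2/n$, the exploration therefore agrees with an ideal process in which every draw creates a new unit.

In the ideal process, the units form a forest of depth at most $h$ with roots in the input zone. Names carry no information about levels. At each non-root unit, the up ports are uniform subject to the orientation of the port of entry.

Follow a fixed downward path in this forest. Let $x_i\in\mathbb Z$ be the lifted levels and $\xi_i=x_i-x_{i-1}$. Two of the three remaining ports continue in the same direction, so $\xi_{i+1}=\xi_i$ with conditional probability $2/3$. Hence $x_i+\xi_i/2$ is a martingale with increments at most $2$ in absolute value. If the level changes by at least $w/2$, this martingale changes by at least $w/2-1\ge w/4$. For a fixed path of length at most $h$, Azuma's inequality bounds the probability of this by
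$$2\exp\big(-w^2/(128h)\big)\le2e^{-2\Lambda}.\tag{7}$$

**Removing adaptivity.** Call a unit *deep* if it or one of its ancestors lies on level $3w/2$ or $7w/2$. These two levels are at distance at least $w/2$ from both zones, and every unit in the output zone is deep.

Modify the ideal process by reporting every gate of a deep unit as unmatched. The two processes agree until the explorer opens the gate of a deep unit that actually lies in a zone. In particular, this event must occur for the explorer to reach an output tree.

In the modified process, the explorer's view depends only on the orientations at non-deep units and on independent randomness. Condition on these. The gates it opens are then fixed, while the level increments below each first deep unit still have the law described above. So (7) applies to each of the at most $q\tau$ opened gates of deep units.

The explorer therefore reaches an output tree with probability at most
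$$\frac{(q\tau5^h)^2}{n}+2q\tau e^{-2\Lambda}\le\frac{e^{-\Lambda}}2,$$
by (1) and $5^{2h}\le2^{w^2/2}$. $\square$
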